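\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Davg}{\Delta_{\mathrm{avg}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
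\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\allowdisplaybreaks

\title{Bayes-Optimal Partial Inference in Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many binary node labels the standard semidefinite program (SDP) recovers from noisy edge observations on a fixed graph. At a fixed noise level, on every sequence of graphs with comparable degrees and diverging algebraic connectivity, its expected number of mistakes is $1+o(1)$ times the Bayes risk. This gives a sharp threshold for the number of recovered labels. Under weaker conditions, which allow hypercubes and noise levels tending to $1/2$, the SDP attains the optimal error exponent. We also prove a nonasymptotic guarantee that applies at constant degree. The main tool is a quantitative form of the Karush--Kuhn--Tucker (KKT) conditions: the error of the SDP is controlled by the expected number of small eigenvalues of the dual certificate.
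\end{abstract}

\section{Introduction}

Image segmentation, sequence tagging and community detection all require many interdependent labels to be predicted together. Such tasks are commonly described by a graph $\Gcal=([n],\Ecal)$ and solved by maximizing a score
\[
\sum_{i\in[n]}c_i(y_i)+\sum_{(i,j)\in\Ecal}c_{ij}(y_i,y_j)
\]
over labelings $y$. In the generative model of \citet{globerson}, the two kinds of potentials come from noisy observations of hidden binary labels and of their products along edges.

\citet{globerson} and \citet{foster} bounded the Hamming error on grids and on graphs with suitable tree decompositions. Exact recovery by the SDP was studied by \citet{abbe}, \citet{hajek}, \citet{bello} and \citet{ghkm}. \citet{ke} asked when the same SDP recovers at least $k$ labels on a general graph. Their bound is positive only if $\phi_\Gcal^2/\Dmax>11\log n$, where $\phi_\Gcal$ is the Cheeger constant and $\Dmax$ is the maximum degree. The recent guarantee of \citet{zheng} for a spectral method likewise needs $\lambda^2\gtrsim d\log n$ on $d$-regular graphs, where $\lambda$ is the second smallest Laplacian eigenvalue. \citet{mmv} obtained approximate recovery on expanders in a related correlation clustering model.

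Sharper results are known when the graph is complete or random. After the polynomial error rates of \citet{guedon}, \citet{fei} proved that the SDP attains the optimal error exponent on complete and Erd\H{o}s--R\'enyi graphs. \citet{gao} proved a result of this type for Gaussian noise with randomly missing entries. These are the works closest to ours.

We analyze the same SDP, with eigenvector rounding and no refinement step, on deterministic graphs. The results matter in two ways.
\begin{itemize}
\item For optimization, they show that a dual certificate stays informative after it ceases to be feasible. Exact recovery requires the certificate to have no negative eigenvalue. We show that partial recovery is governed by the \emph{number} of its negative or nearly negative eigenvalues. Counting eigenvalues, instead of bounding the extreme one, removes the factor $\log n$.
\item For applications, they show that optimal accuracy needs neither a random graph nor strong expansion. The normalized spectral gap of a $d$-regular graph may be barely larger than $1/d$, and $d$ may grow arbitrarily slowly with $n$.
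\end{itemize}

\textbf{Summary of our contribution.} Let $\Bcal$ be the expected number of mistakes of an oracle that labels each node by majority vote, knowing the true labels of its neighbors. No estimator based on the edge observations does better than $(1-o(1))\Bcal$. Theorem~\ref{thm:main} bounds the probability of recovering $k$ labels with no logarithmic requirement on the graph. Theorem~\ref{thm:exponent} shows that the error fraction of the SDP has the same exponent as $\Bcal/n$. Theorem~\ref{thm:sharp} shows that for fixed noise, comparable degrees and $\lambda\to\infty$, the SDP makes $(1+o(1))\Bcal$ mistakes. Relative to \citet{fei}, this passes from random graphs to deterministic, weakly expanding ones, and from the exponent to the leading constant.

\section{Preliminaries}

Norms $\|\cdot\|$ are Euclidean or spectral, $\eb_i$ is a standard basis vector, and $M^+$ is the pseudoinverse. For symmetric $M$, $\nu(M,x)$ is the number of eigenvalues greater than $x$. Weyl's inequality gives $\nu(M+M',x+x')\le\nu(M,x)+\nu(M',x')$. The letters $c,C$ denote positive universal constants.

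\subsection{Generative Model}

The graph $\Gcal$ is simple and connected, and $y^*\in\{\pm1\}^n$ is unknown. For each edge $e=(i,j)$ we observe $A_{ij}=A_{ji}=z_ey_i^*y_j^*$, where $z_e=-1$ with probability $p\in(0,1/2)$ and $z_e=1$ otherwise. The other entries of $A$ are zero. For each node we observe $w_i$, which equals $-y_i^*$ with probability $q\in(0,1/2)$ and $y_i^*$ otherwise. All flips are independent. Put
\[
\theta=1-2p,\qquad g_e=z_e-\theta,\qquad I=-\log\big(2\sqrt{p(1-p)}\big),\qquad t=\tfrac12\log\tfrac{1-p}{p}.
\]
Then $\E e^{-tz_e}=e^{-I}$. The series $I=\sum_{j\ge1}\theta^{2j}/(2j)$ and $t\theta=\sum_{j\ge1}\theta^{2j}/(2j-1)$ give
\begin{equation}\label{eq:I}
\theta^2/2\le I\le t\theta\le2I,\qquad I/\theta^2\le 1/2+I.
\end{equation}

\subsection{Two-stage Inference Algorithm}

We use the algorithm of \citet{bello} and \citet{ke}. The first stage finds any solution $\hat Y$ of
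\begin{equation}\label{eq:sdp}
\text{maximize }\ \ip AY\qquad\text{subject to }\ Y\succeq0,\quad\diag(Y)=\one.
\end{equation}
Since $\hat Y$ need not have rank one, $\hat y\in\{\pm1\}^n$ is defined as the sign vector of a leading eigenvector of $\hat Y$. Ties may be resolved by any rule that sees only $A$. The second stage returns whichever of $\pm\hat y$ has the larger inner product with $w$.

\subsection{Problem of Partial Inference}

Let $\err(\hat y)=(n-|\hat y^\top y^*|)/2$ be the number of mistakes up to a global sign. The first stage \emph{recovers at least $k$ labels} if $\err(\hat y)\le n-k$.

\begin{problem}
What is the largest $k$ for which \eqref{eq:sdp} recovers at least $k$ labels with high probability, and can another estimator have smaller expected error?
\end{problem}

\subsection{Useful Definitions}

Node $i$ has degree $\Delta_i$. The minimum, average and maximum degrees are $\Dmin,\Davg,\Dmax$. Let $G$ be the adjacency matrix, $D=\Diag(\Delta_i)$, $L=D-G$ and $\Lcal=D^{-1/2}LD^{-1/2}$. The \emph{algebraic connectivity} $\lambda$ is the second smallest eigenvalue of $L$. It satisfies $\lambda\le2\Dmin$, and $\lambda\ge\phi_\Gcal^2/(4\Dmax)$ by Cheeger's inequality \citep[Theorem~1]{bello}.

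\paragraph{The oracle.} Let $s_i=\sum_{j\sim i}z_{ij}$, and define
\[
\psi(\Delta_i)=\Pb\{s_i<0\}+\tfrac12\Pb\{s_i=0\},\qquad \Bcal=\sum_i\psi(\Delta_i).
\]

\paragraph{Resistances.} The effective resistance of $e=(i,j)$ is $R_e=(\eb_i-\eb_j)^\top L^+(\eb_i-\eb_j)$. It is at least $1/\min(\Delta_i,\Delta_j)$. Let $\nb_i=\eb_i-L\eb_i/\Delta_i$ be the uniform distribution on the neighbors of $i$, and put
\begin{equation}\label{eq:tau}
\tau_e=(\nb_i-\nb_j)^\top L^+(\nb_i-\nb_j)=R_e-\frac1{\Delta_i}-\frac1{\Delta_j}+\frac2{\Delta_i\Delta_j}>0.
\end{equation}
This measures the error in the approximation $R_e\approx1/\Delta_i+1/\Delta_j$ studied by \citet{luxburg}.

To accommodate outliers, the analysis may ignore some edges. Fix a nonempty set $\Fcal\subseteq\Ecal$, and let $\ell=|\Ecal\setminus\Fcal|$. Let $\rho$ and $\tau$ be the maxima of $R_e$ and $\tau_e$ over $\Fcal$, and let $d$ be the smallest degree of an endpoint of an edge in $\Fcal$. The definitions give
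\begin{equation}\label{eq:param}
\frac1d\le\rho\le\min\Big\{\frac2\lambda,\ \frac2d+\tau\Big\},\qquad \tau+\frac1{d^2}\le\frac4{d\lambda}.
\end{equation}

\paragraph{The normalized certificate.} We use the normalization of \citet{ss}. Orient each edge $e=(i,j)$ and set
\[
\beta_e=D^{-1/2}(\eb_i-\eb_j),\qquad v_e=(\Lcal^+)^{1/2}\beta_e.
\]
Then $\|v_e\|^2=R_e$, and $\sum_{e\in\Ecal}v_ev_e^\top$ is the projector onto the range of $\Lcal$. Define
\[
Z=-\sum_{e\in\Fcal}g_ev_ev_e^\top,\qquad Z_0=-\sum_{e=(i,j)\in\Fcal}g_e\Big(\frac{\eb_i\eb_i^\top}{\Delta_i}+\frac{\eb_j\eb_j^\top}{\Delta_j}\Big),\qquad W=Z-Z_0.
\]
For $Y=UU^\top$, where the rows $u_i$ of $U$ have norm at most one, let
\[
Q(Y)=\sum_{(i,j)\in\Ecal}\|u_i-u_j\|^2,\quad Q_z(Y)=\sum_{(i,j)\in\Ecal}z_{ij}\|u_i-u_j\|^2,\quad X(Y)=\Lcal^{1/2}D^{1/2}YD^{1/2}\Lcal^{1/2}.
\]
These are linear in $Y$, and
\begin{equation}\label{eq:X}
\tr X(Y)=Q(Y),\qquad v_e^\top X(Y)v_e=\|u_i-u_j\|^2\le4,\qquad X(Y)_{ii}\le4\Delta_i.
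\end{equation}
For the last bound, write $\sqrt{1-x}=1-\sum_{j\ge1}c_jx^j$ with $c_j\ge0$ and $\sum_j c_j=1$. Then $D^{-1/2}\Lcal^{1/2}D^{1/2}=\Id-\sum_jc_j(D^{-1}G)^j$ has absolute row sums at most $2$.

Finally, let $\tilde Y=\Diag(y^*)\hat Y\Diag(y^*)$. Since $\ip A{\hat Y}=2\sum_ez_e-Q_z(\tilde Y)$, the matrix $\tilde Y$ minimizes $Q_z$ over the feasible set of \eqref{eq:sdp}. In particular $Q_z(\tilde Y)\le Q_z(\one\one^\top)=0$.

\section{Technical Lemmas}

The lemmas of this section are proved in the appendix. The first is our main tool. Its proof combines the log-determinant regularizer of \citet{christiano}, which plays the role of the barrier in \citet{bss}, with a replace-one stability argument \citep{bousquet}. The new point is that the instability of the regularized maximizer is paid for by its rank, instead of by the dimension.

\begin{lemma}[Rank Bound]\label{lem:rank}
Let $M=\sum_eg_eB_e$, where each $B_e=\sum_{b\in\mathcal V_e}\pm bb^\top$ is deterministic and $|\mathcal V_e|\le3$. Let $0<\delta\le\alpha/2$. Suppose that $\sum_e\sum_{b\in\mathcal V_e}bb^\top\preceq2\,\Id$ and that $\|b\|^2\le\alpha\delta/192$ for all these vectors $b$. With $\Kcal=\{X\succeq0:b^\top Xb\le4\text{ for all }b\}$,
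\[
\E\sup_{X\in\Kcal}\big(\ip MX-\alpha\tr X\big)\le\frac{384}\delta\,\E\,\nu(M,\alpha-\delta).
\]
\end{lemma}

\begin{lemma}[Eigenvalue Counts]\label{lem:count}
Let $a,\varepsilon\in(0,1)$. Then:
\begin{enumerate}
\item[(a)] $\E\,\nu(Z,(1-a)\theta)\le ne^{-(1-2a)I/\rho}$.
\item[(b)] $\E\,\nu(Z_0,(1-a)\theta)\le\sum_ie^{-(1-2a)\Delta_iI}$.
\item[(c)] If $\varepsilon^2dI\ge C$, then $\E\,\nu(W,\varepsilon\theta)\le Cn\exp\big(-c\,\varepsilon^2I/(\tau+d^{-2})\big)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Rounding]\label{lem:round}
$\err(\hat y)\le2Q(\tilde Y)/\lambda$.
\end{lemma}

\begin{lemma}[Oracle Error]\label{lem:oracle}
(a) For $m\ge1$, $\frac12\exp\big(-(1+\frac2{\theta\sqrt m})mI\big)\le\psi(m)\le\frac12e^{-mI}$. For fixed $p$, $\psi(m)=\Theta(e^{-mI}/\sqrt m)$.

(b) If $y^*$ is uniformly random and $n\ge9$, every estimator $\check y$ based on $A$ satisfies $\E\err(\check y)\ge\Bcal/(1+9/\sqrt n)$.
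\end{lemma}

\begin{lemma}[Near Ties]\label{lem:ties}
Let $p$ be fixed, $\Dmax=O(\Dmin)$ and $\lambda\to\infty$. Put
\[
K=(L+\lambda\,\Id)^{-1},\qquad f_i=\sum_{j\sim i}(z_{ij}-s_i/\Delta_i)\eb_j,\qquad \kappa_i=f_i^\top Kf_i+4.
\]
For every fixed $C_1>0$, $\E(C_1\kappa_i-s_i)_+=O(\psi(\Delta_i))$ uniformly in $i$.
\end{lemma}

\section{Optimal Partial Recovery through Semidefinite Programming}

We first bound the error of $\hat y$ up to sign, and then use the node observations to fix the sign.

\subsection{First Stage: Recovering the Labels up to Sign}

The KKT conditions of \eqref{eq:sdp} hold at $y^*y^{*\top}$ exactly when the certificate $\Diag(s_i)-A$ is positive semidefinite. If $\Fcal=\Ecal$, conjugating this matrix by $\Diag(y^*)$ gives $D^{1/2}\Lcal^{1/2}(\theta\,\Id-Z)\Lcal^{1/2}D^{1/2}$, so it has $\nu(Z,\theta)$ negative eigenvalues. The next lemma bounds the distance from $\hat Y$ to the truth on both sides by such counts.

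\begin{lemma}[Approximate KKT Conditions]\label{lem:kkt}
Let $0<\varepsilon\le1/4$ and $\rho\le\varepsilon\theta^2/256$. Put
\[
Q_0=\frac{384}{\varepsilon^2\theta^2}\,\E\,\nu(Z,(1-2\varepsilon)\theta)+\frac{8\ell}{\varepsilon\theta}.
\]
Then $\E Q(\tilde Y)\le Q_0$, and $\Pb\{Q(\tilde Y)\ge x\}\le e^{-\varepsilon^2\theta^2x/128}$ for $x\ge2Q_0$. Conversely, if $\Fcal=\Ecal$, then $Q(\tilde Y)\ge(\varepsilon^2\theta^2/\rho)\,\nu(Z,(1+\varepsilon)\theta)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:rank} to $M=Z$ with $\alpha=(1-\varepsilon)\theta$ and $\delta=\varepsilon\theta$, and call the supremum $F$. By \eqref{eq:X}, every feasible $Y$ satisfies
\begin{equation}\label{eq:coercive}
Q_z(Y)\ge\theta Q(Y)-\ip Z{X(Y)}-8\ell\ge\varepsilon\theta Q(Y)-F-8\ell.
\end{equation}
Since $Q_z(\tilde Y)\le0$ and $\E F+8\ell\le\varepsilon\theta Q_0$, the first claim follows.

For the tail bound, let $\Psi(z)=\max\{-Q_z(Y):Y\text{ feasible},\ Q(Y)=x\}$. If $Q(\tilde Y)\ge x$, a convex combination of $\tilde Y$ and $\one\one^\top$ shows that this set is nonempty and $\Psi\ge0$. By \eqref{eq:coercive}, $\E\Psi\le-\varepsilon\theta x/2$. On this set $\sum_e\|u_i-u_j\|^4\le4x$, so $\Psi$ is convex and $4\sqrt x$-Lipschitz in the variables $(1+z_e)/2$. A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $u$ with probability at most $e^{-u^2/2}$ \citep[Theorem~6.10]{blm}. Take $u=\varepsilon\theta\sqrt x/8$.

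For the converse, let $P$ project onto the eigenvectors of $Z$ with eigenvalue above $(1+\varepsilon)\theta$, and let $r=\rank P$. The points $x_i=P(\Lcal^+)^{1/2}D^{-1/2}\eb_i$ satisfy $a_e:=\|x_i-x_j\|^2=\|Pv_e\|^2\le\rho$. Also $\sum_ea_e=r$ and $\sum_ez_ea_e\le-\varepsilon\theta r$. For $u>0$, the Gaussian kernel matrix $Y_{ij}=e^{-u\|x_i-x_j\|^2}$ is feasible, and
\[
-Q(\tilde Y)\le Q_z(\tilde Y)\le Q_z(Y)=2\sum_ez_e(1-e^{-ua_e})\le-2u\varepsilon\theta r+u^2\rho r.
\]
Take $u=\varepsilon\theta/\rho$.
\end{proof}

We can now state the general guarantee.

\begin{theorem}\label{thm:main}
Fix any $\Gcal$, $y^*$, $p$ and $\Fcal$. Let $0<\varepsilon\le1/8$ and suppose that $\rho\le c\,\varepsilon^2\theta^2$. Define
\[
\Lambda=\min\Big\{ne^{-(1-4\varepsilon)I/\rho},\ \ \sum_ie^{-(1-6\varepsilon)\Delta_iI}+n\exp\Big(-\frac{c\,\varepsilon^2I}{\tau+d^{-2}}\Big)\Big\},\qquad
\mu=\frac{C(\Lambda+\ell)}{\varepsilon^2\theta^2\lambda}.
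\]
Then $\E\err(\hat y)\le\mu$. For every $k\le n$, the SDP \eqref{eq:sdp} recovers at least $k$ labels with probability at least $1-\mu/(n-k+1)$. If $n-k+1\ge2\mu$, this probability is also at least
\[
1-\exp\big(-\varepsilon^2\theta^2\lambda\,(n-k+1)/256\big).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:count}(a) bounds $\E\,\nu(Z,(1-2\varepsilon)\theta)$ by the first expression in $\Lambda$. We also have
\[
\nu(Z,(1-2\varepsilon)\theta)\le\nu(Z_0,(1-3\varepsilon)\theta)+\nu(W,\varepsilon\theta).
\]
By \eqref{eq:I} and \eqref{eq:param}, $\varepsilon^2dI\ge1/(2c)$. For small enough $c$, parts (b) and (c) therefore bound the expectation by a constant times the second expression. Hence $2Q_0/\lambda\le\mu$ for large enough $C$.

Lemmas~\ref{lem:round} and~\ref{lem:kkt} now give $\E\err(\hat y)\le\mu$, and Markov's inequality gives the first probability bound. If $\err(\hat y)\ge n-k+1\ge2\mu$, then $Q(\tilde Y)\ge\lambda(n-k+1)/2\ge2Q_0$. The tail bound of Lemma~\ref{lem:kkt} gives the second.
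\end{proof}

\begin{corollary}\label{cor:cheeger}
If $\theta^2\lambda\ge C$ and $n-k+1\ge ne^{-\lambda I/4}$, then \eqref{eq:sdp} recovers at least $k$ labels with probability at least $1-\exp(-2^{-14}\theta^2\lambda(n-k+1))$. The same holds with $\phi_\Gcal^2/(4\Dmax)$ in place of $\lambda$.
\end{corollary}

\begin{remark}
Corollary~\ref{cor:cheeger} uses the parameters of \citet[Theorem~1]{ke}. For fixed $p$, it lowers the requirement on $\phi_\Gcal^2/\Dmax$ from order $\log n$ to a constant, and its failure probability decays exponentially in $n-k$. We compare ranges of validity only, because the probability bound printed there can exceed one: on large complete graphs with $k=n-1$ it is about $2n$. Our proofs do not use that theorem.
\end{remark}

The second expression in $\Lambda$ yields the optimal exponent. The next two theorems concern sequences of graphs and take $\Fcal=\Ecal$, so that $d=\Dmin$.

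\begin{theorem}\label{thm:exponent}
Let $p$ vary with $n$, and suppose that
\[
\theta^2d\to\infty,\qquad \Davg(\tau+d^{-2})\to0,\qquad \log(d/\lambda)=o(dI).
\]
Then $\E\err(\hat y)/n\le(\Bcal/n)^{1-o(1)}$, uniformly in $y^*$. For $d$-regular graphs this bound is $e^{-(1+o(1))dI}$.
\end{theorem}

The exponent is optimal by Lemma~\ref{lem:oracle}(b). By \eqref{eq:param}, the second condition holds whenever $\lambda\Dmin/\Davg\to\infty$.

\begin{proof}
Let $m=\frac1n\sum_ie^{-\Delta_iI}$, so that $e^{-\Davg I}\le m\le e^{-dI}\to0$. Choose $\varepsilon\to0$ so slowly that $\varepsilon^2\theta^2d\to\infty$ and $\Davg(\tau+d^{-2})=o(\varepsilon^2)$. Eventually $\rho\le3/d$, so Theorem~\ref{thm:main} applies. Jensen's inequality gives $\Lambda/n\le m^{1-6\varepsilon}+m$. Moreover, eventually $C/(\varepsilon^2\theta^2\lambda)\le d/\lambda\le m^{-o(1)}$. Thus $\E\err(\hat y)/n\le m^{1-o(1)}$. Finally, Lemma~\ref{lem:oracle}(a) and Jensen's inequality give $\frac12m^{1+2/(\theta\sqrt d)}\le\Bcal/n\le m$.
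\end{proof}

Our sharpest result identifies the leading constant as well.

\begin{theorem}\label{thm:sharp}
Let $p$ be fixed and $y^*$ uniformly random. Suppose that $\Dmax=O(\Dmin)$ and $\lambda\to\infty$. Then
\[
\E\err(\hat y)=(1+o(1))\,\Bcal=(1+o(1))\inf_{\check y}\E\err(\check y),
\]
where the infimum is over all estimators based on $A$. If $\Bcal\to\infty$, then $\err(\hat y)/\Bcal\to1$ in probability. In that case, for each fixed $\eta>0$, the probability that \eqref{eq:sdp} recovers at least $k$ labels tends to $1$ if $k\le n-(1+\eta)\Bcal$, and to $0$ if $k\ge n-(1-\eta)\Bcal$.
\end{theorem}

\begin{proof}
As in \citet{fei}, we compare the SDP with the oracle's vote. We show that almost all nodes with a small voting margin are isolated, and that the solution has energy $O(\Bcal)$ once these nodes are smoothed out. Since $\lambda\to\infty$, this is too little energy to overturn more than $o(\Bcal)$ votes. Throughout, $n$ is large, $\Dmax\le C_0d$, and implied constants depend only on $p$ and $C_0$. We use $K,f_i,\kappa_i$ from Lemma~\ref{lem:ties}.

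\medskip\noindent\emph{Step 1: weak nodes are isolated.}
Let $a=1/(8C_0)$, $S=\{i:s_i\le a\theta\Delta_i\}$ and $\pi_i=\Pb\{i\in S\}$. Markov's inequality for $e^{-ts_i}$ and \eqref{eq:I} give
\[
\pi_i\le e^{-(1-2a)\Delta_iI}\le e^{-\Delta_iI+dI/4}.
\]
Put $\omega=p^{-1}(\max_i\pi_i)\sum_i\pi_i$. By Lemma~\ref{lem:oracle}(a), $\omega=O(\sqrt d\,e^{-dI/2}\Bcal)$, so $\Dmax^3\omega=o(\Bcal)$. Two distinct nodes share at most one edge. Conditioning on that edge gives $\Pb\{i,j\in S\}\le\pi_i\pi_j/p$.

The matrix $K$ is the inverse of a nonsingular M-matrix, so its entries are nonnegative. Its row sums are $1/\lambda$. Hence $H=G+G^2+GKG$ is nonnegative with row sums at most $3\Dmax^2$. Let
\[
T=\Big\{i\in S:\sum_{j\in S\setminus\{i\}}H_{ij}<1\Big\}.
\]
The neighborhoods of the nodes of $T$ are pairwise disjoint and avoid $S$. In particular $|T|\le n/d$. Since $|S\setminus T|\le\sum_{i\ne j}H_{ij}1\{i,j\in S\}$,
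\begin{equation}\label{eq:isolated}
\Dmax\,\E|S\setminus T|\le3\Dmax^3\omega=o(\Bcal),\qquad \E\,|T|(|T|-1)/n\le\omega=o(\Bcal).
\end{equation}

\medskip\noindent\emph{Step 2: smoothing the isolated weak nodes.}
Write $\tilde Y=UU^\top$ with $U$ square and unit rows $u_i$. Form $U'$ by setting $u_i'=\Delta_i^{-1}\sum_{j\sim i}u_j$ for $i\in T$, and $u_i'=u_i$ otherwise. Let $Y'=U'U'^\top$, $X'=X(Y')$ and $Q'=Q(Y')$.

Apply Lemma~\ref{lem:rank} to $M=W$, with $\mathcal V_e=\{v_e,\eb_i/\sqrt{\Delta_i},\eb_j/\sqrt{\Delta_j}\}$, $\alpha=a\theta/2$ and $\delta=a\theta/4$. This is allowed because all these vectors have squared norm at most $\rho\le2/\lambda\to0$. Call the supremum $F'$. By Lemma~\ref{lem:count}(c) and \eqref{eq:param}, $\E F'=O(ne^{-\Omega(d\lambda)})$. This is $o(\Bcal)$, since $\Bcal\ge ne^{-O(d)}$. Now $X'\in\Kcal$ by \eqref{eq:X}, and $\theta\,\Id-Z_0=\Diag(s_i/\Delta_i)$. Therefore
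\[
Q_z(Y')=\sum_i\frac{s_i}{\Delta_i}X'_{ii}-\ip W{X'}\ge\frac{a\theta}2Q'-2\sum_{i\in S}X'_{ii}-F'.
\]

We claim that $\sum_{i\in T}X'_{ii}\le Q'/d$. Write $X'=NN^\top$ with $N=\Lcal^{1/2}D^{1/2}U'$. The rows of $\Lcal^{1/2}N=D^{-1/2}LU'$ indexed by $T$ vanish, so $N$ and $(\Id-\Lcal^{1/2})N$ agree on these rows. Also $(\Id-\Lcal^{1/2})^2\preceq(\Id-\Lcal)^2$. By disjointness of the neighborhoods, the $T\times T$ block of $(\Id-\Lcal)^2$ is diagonal, with entries $\sum_{j\sim i}(\Delta_i\Delta_j)^{-1}\le1/d$. So the rows of $\Id-\Lcal^{1/2}$ indexed by $T$ form a matrix of norm at most $d^{-1/2}$. Since $\|N\|_F^2=Q'$, the claim follows.

With $c_1=a\theta/4$ and $d\ge2/c_1$, the claim and \eqref{eq:X} give
\begin{equation}\label{eq:smooth}
Q_z(Y')\ge c_1Q'-F'-8\Dmax|S\setminus T|.
\end{equation}

\medskip\noindent\emph{Step 3: the remaining energy is $O(\Bcal)$.}
Let $\bar u$ be the mean of the rows of $U'$. Let $U_c$ have rows $u_i'-\bar u$, and put $V=\|U_c\|_F^2\le Q'/\lambda$. For $i\in T$, put $h_i=u_i-u_i'$. Then $\|h_i\|\le2$, and $\sum_{j\sim i}z_{ij}(u_j-u_i')=U_c^\top f_i$ because $f_i\perp\one$. Expanding the squares gives
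\begin{equation}\label{eq:expand}
0\ge Q_z(\tilde Y)=Q_z(Y')+\sum_{i\in T}\big(s_i\|h_i\|^2-2\ip{h_i}{U_c^\top f_i}\big).
\end{equation}
We have $|f_i^\top Kf_j|\le4(GKG)_{ij}$. By the definition of $T$ and diagonal dominance, $(f_i^\top Kf_j)_{i,j\in T}\preceq\Diag(\kappa_i)$. Equivalently, $\sum_{i\in T}f_if_i^\top/\kappa_i\preceq K^{-1}$. Hence
\[
\sum_{i\in T}\|U_c^\top f_i\|^2/\kappa_i\le Q'+\lambda V\le2Q'.
\]
Now use $2\ip{h_i}{U_c^\top f_i}\le\frac{c_1}{4\kappa_i}\|U_c^\top f_i\|^2+\frac{4\kappa_i}{c_1}\|h_i\|^2$ in \eqref{eq:expand}, together with \eqref{eq:smooth}:
\[
\frac{c_1}2Q'\le F'+8\Dmax|S\setminus T|+4\sum_{i=1}^n\Big(\frac{4\kappa_i}{c_1}-s_i\Big)_+.
\]
By \eqref{eq:isolated} and Lemma~\ref{lem:ties}, $\E Q'=O(\Bcal)$. Consequently $\E V=o(\Bcal)$.

\medskip\noindent\emph{Step 4: rounding follows the vote.}
Let $\zeta$ be a unit vector closest to $\bar u$. For $j\notin T$ we have $\|u_j-\zeta\|\le2\|u_j-\bar u\|$. Thus
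\[
\|U^\top U/n-\zeta\zeta^\top\|\le\frac2n\sum_j\|u_j-\zeta\|\le4\sqrt{V/n}+4|T|/n.
\]
Let $x$ be the eigenvector used for rounding. Then $U^\top\Diag(y^*)x$ is a leading eigenvector of $U^\top U$. Normalize it and multiply by a sign $\sigma'$ to get a unit vector $\xi$ with $\ip\xi\zeta\ge0$. The vector $U\xi$ is a positive multiple of $\sigma'\Diag(y^*)x$, so $\sigma'\hat y_i\ne y_i^*$ implies $\ip{u_i}\xi\le0$. The Davis--Kahan theorem gives $\|\xi-\zeta\|\le2^{3/2}\|U^\top U/n-\zeta\zeta^\top\|$ \citep[Corollary~1]{yu}. Therefore
\[
\sum_{j\notin T}\|u_j-\xi\|^2\le C(V+|T|^2/n).
\]

Call $i$ \emph{exceptional} if $\ip{u_i}\xi\le0$ and either $i\notin T$ or $s_i\ge1$. Let $m_1$ be the number of exceptional nodes. An exceptional $i\notin T$ has $\|u_i-\xi\|^2\ge2$. For $i\in T$ we use the fixed-point equation of the SDP, as in \citet{gao}: optimality in the row $u_i$ forces $\sum_{j\sim i}z_{ij}u_j$ to be a nonnegative multiple of $u_i$. So an exceptional $i\in T$ satisfies
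\[
0\ge\sum_{j\sim i}z_{ij}\ip{u_j}\xi\ge s_i-\frac12\sum_{j\sim i}\|u_j-\xi\|^2,
\]
and the last sum is at least $2$. These neighborhoods are disjoint and avoid $T$, so
\[
m_1\le\sum_{j\notin T}\|u_j-\xi\|^2\le CV+2C|T|(|T|-1)/n+C/n.
\]
Since $m_1$ is an integer and $C/n\le1/2$, we may drop the last term after doubling the others. Step~3 and \eqref{eq:isolated} give $\E m_1=o(\Bcal)$.

\medskip\noindent\emph{Step 5: counting the mistakes.}
Let $\sigma$ be a sign with $\sigma\hat y^\top y^*\ge0$. Define
\[
J_i=1\{s_i<0\}+1\{s_i=0,\ \sigma\hat y_i\ne y_i^*\},\qquad J=\sum_iJ_i.
\]
If $\sigma'=\sigma$, then $\err(\hat y)\le J+m_1$. Otherwise $\sigma'\hat y$ has at least $n/2$ wrong entries, so $m_1\ge n/2-|T|\ge n/4$. In both cases
\begin{equation}\label{eq:J}
\err(\hat y)\le J+2m_1.
\end{equation}

Let $P$ be a set of one node or of two nonadjacent nodes. If $\sigma\hat y$ is wrong on all of $P$, then $\sigma=\sign\sum_{j\notin P}\hat y_jy_j^*$. The latter sign is determined by $A$ and the labels outside $P$. So is the event that $s_i=0$ for all $i\in P$, and so is $s_j$ for any $j$ that is neither in $P$ nor adjacent to it. On that event the likelihood does not depend on the labels in $P$, so they are conditionally independent and uniform. Also, $s_i$ and $s_j$ are independent for nonadjacent $i\ne j$. It follows that
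\[
\E J_i\le\psi(\Delta_i),\qquad \E J_iJ_j\le\psi(\Delta_i)\psi(\Delta_j)\quad\text{for nonadjacent }i\ne j.
\]
Adjacent pairs contribute at most $\Dmax\omega=o(\Bcal)$ to $\E J^2$. Hence $\E J\le\Bcal$ and $\E J^2\le\Bcal^2+(1+o(1))\Bcal$.

Now \eqref{eq:J} gives $\E\err(\hat y)\le(1+o(1))\Bcal$, and Lemma~\ref{lem:oracle}(b) gives the matching lower bound for every estimator. Together with \eqref{eq:J}, that lower bound also forces $\E J=(1+o(1))\Bcal$ and $\E|\err(\hat y)-J|=o(\Bcal)$. If $\Bcal\to\infty$, then $\operatorname{Var}J=o(\Bcal^2)$, and so $\err(\hat y)/\Bcal\to1$ in probability.
\end{proof}

\begin{remark}
We prove the sharp constant only for fixed $p$ and comparable degrees. Our theorems also assume connectivity, so they do not contain the results of \citet{fei} for very sparse, disconnected random graphs.
\end{remark}

\subsection{Second Stage: Choosing the Sign}

The node observations are independent of the first stage, so the argument of \citet[Theorem~3]{bello} carries over to a partially correct vector.

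\begin{theorem}\label{thm:second}
Let $k>n/2$. Conditionally on $\err(\hat y)\le n-k$, the output of the second stage agrees with $y^*$ on at least $k$ nodes with probability at least $1-\exp\big(-(1-2q)^2(2k-n)^2/(2n)\big)$.
\end{theorem}

\section{Example Graphs for Optimal Partial Inference}

In these examples $y^*$ is uniformly random. A $d$-regular graph is an \emph{expander with constant $\gamma$} if $\phi_\Gcal\ge\gamma d$. Complete graphs are expanders with constant $1/2$.

\begin{corollary}[Complete Graphs and Expanders]\label{cor:exp}
Let $\Gcal$ be a $d$-regular expander with constant $\gamma$.
\begin{enumerate}
\item[(a)] If $d,p,\gamma$ are fixed and $\theta^2\gamma^2d\ge C$, then $\err(\hat y)\le ne^{-\gamma^2dI/16}$ with probability $1-e^{-\Omega(n)}$.
\item[(b)] If $\gamma$ is fixed and $\theta^2d\to\infty$, then $\E\err(\hat y)=ne^{-(1+o(1))dI}$.
\item[(c)] If $p$ is fixed and $\gamma\sqrt d\to\infty$, then $\E\err(\hat y)=(1+o(1))\,n\psi(d)$.
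\end{enumerate}
\end{corollary}

By comparison, \citet[Corollary~2]{ke} require $d=\Omega(\log n)$. The next family may have a bounded or vanishing Cheeger constant.

\begin{corollary}[Edge-transitive Graphs]\label{cor:trans}
Let $\Gcal$ be $d$-regular and edge-transitive, with $\theta^2d\to\infty$ and $\log(d/\lambda)=o(dI)$. Then $\E\err(\hat y)=ne^{-(1+o(1))dI}$. In particular, this holds for the hypercube $\{0,1\}^d$ whenever $d\to\infty$ and $dI/\log d\to\infty$.
\end{corollary}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $\Kcal'=(\alpha/768)\Kcal$, so that $b^\top Xb\le\alpha/192$ on $\Kcal'$. Consider
\[
\Phi(X)=\ip MX-\alpha\tr X+\log\det(\Id+\delta X).
\]
On $\Kcal'$ the first term is bounded and the last lies in $[0,\delta\tr X]$. Since $\Phi$ is strictly concave, it has a unique maximizer $X$ on $\Kcal'$. The supremum in the lemma is at most $(768/\alpha)\Phi(X)$.

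Let $P$ project onto the range of $X$, let $r=\rank X$, and put $H=\delta^{-1}\Id+X$. The gradient of $\Phi$ at $X$ is $M-\alpha\,\Id+H^{-1}$. For all $b$ we have $b^\top Hb\le h:=\alpha/96$.

\emph{Rank.} If $x$ is a unit vector in the range of $X$, then $X-uxx^\top\in\Kcal'$ for small $u>0$. Optimality gives $x^\top Mx\ge\alpha-x^\top H^{-1}x>\alpha-\delta$. By the Courant--Fischer theorem, $r\le\nu(M,\alpha-\delta)$.

\emph{Stability.} Fix $e$ and all noise variables except $z_e$. Subscripts $\pm$ refer to $z_e=\pm1$. Then $M_+-M_-=2B_e$. Put $\Gamma=X_+-X_-$. The two optimality conditions read
\[
\ip{M_+-\alpha\,\Id+H_+^{-1}}\Gamma\ge0\ge\ip{M_--\alpha\,\Id+H_-^{-1}}\Gamma.
\]
Subtract them and use $H_-^{-1}-H_+^{-1}=H_+^{-1}\Gamma H_-^{-1}$ to get
\begin{equation}\label{eq:stab}
2\ip{B_e}\Gamma\ge N^2,\qquad N:=\|H_+^{-1/2}\Gamma H_-^{-1/2}\|_F.
\end{equation}
Since $(\Id-P_+)\Gamma(\Id-P_-)=0$,
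\[
b^\top\Gamma b=(P_+b)^\top\Gamma b+((\Id-P_+)b)^\top\Gamma P_-b.
\]
For all $x,y$ we have $|x^\top\Gamma y|\le N(x^\top H_+x)^{1/2}(y^\top H_-y)^{1/2}$. As $P_\pm$ commutes with $H_\pm$,
\[
|b^\top\Gamma b|\le N\sqrt h\,\Big(\sqrt{b^\top P_+H_+b}+\sqrt{b^\top P_-H_-b}\Big).
\]
Put $a_e=\sum_{b\in\mathcal V_e}b^\top PHb$. Cauchy--Schwarz gives $\ip{B_e}\Gamma\le N\sqrt{6h(a_{e,+}+a_{e,-})}$. Combining this with \eqref{eq:stab} yields $\ip{B_e}\Gamma\le12h(a_{e,+}+a_{e,-})$.

\emph{Averaging.} The variable $g_e$ equals $2p$ with probability $1-p$, and $-2(1-p)$ otherwise. Hence
\[
\E\,g_e\ip{B_e}X=2p(1-p)\,\E\ip{B_e}\Gamma\le24h\,\E\big[(1-p)a_{e,+}+pa_{e,-}\big]=24h\,\E a_e.
\]
Moreover $\sum_ea_e\le2\tr(PH)=2(\tr X+r/\delta)$. Thus $\E\ip MX\le\frac\alpha2\E(\tr X+r/\delta)$, and
\[
\E\Phi(X)\le\Big(\frac\alpha2-\alpha+\delta\Big)\E\tr X+\frac\alpha{2\delta}\E r\le\frac\alpha{2\delta}\E\,\nu(M,\alpha-\delta).
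\]
Multiplying by $768/\alpha$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For independent symmetric random matrices $M_j$, \citet[Lemma~3.5.1]{tropp} states that
\begin{equation}\label{eq:lieb}
\E\tr\exp\Big(\sum_jM_j\Big)\le\tr\exp\Big(\sum_j\log\E e^{M_j}\Big).
\end{equation}

(a) The function $\chi(x)=\log\E e^{-xg_e}$ is convex, with $\chi(0)=0$ and $\chi(t)=t\theta-I\ge0$. For $e\in\Fcal$,
\[
\log\E e^{-(t/\rho)g_ev_ev_e^\top}=\frac{\chi(tR_e/\rho)}{R_e}v_ev_e^\top\preceq\frac{\chi(t)}\rho v_ev_e^\top.
\]
By \eqref{eq:lieb} and \eqref{eq:I},
\[
\E\,\nu(Z,(1-a)\theta)\le e^{-(1-a)t\theta/\rho}\,\E\tr e^{tZ/\rho}\le ne^{(at\theta-I)/\rho}\le ne^{-(1-2a)I/\rho}.
\]

(b) The matrix $Z_0$ is diagonal, and $\Delta_i(Z_0)_{ii}$ is a sum of at most $\Delta_i$ of the variables $-g_e$. Hence
\[
\Pb\{(Z_0)_{ii}>(1-a)\theta\}\le e^{\Delta_i\chi(t)-(1-a)t\theta\Delta_i}\le e^{-(1-2a)\Delta_iI}.
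\]

(c) Put $r_e=v_e-\beta_e$. For $x\in(0,2]$ we have $(x^{-1/2}-1)^2\le x^{-1}-2+x$ and $(1-\sqrt x)^2\le1$. Using \eqref{eq:tau} and $\sum_e\beta_e\beta_e^\top=\Lcal$, we get
\begin{equation}\label{eq:r}
\|r_e\|^2\le\beta_e^\top(\Lcal^+-2\,\Id+\Lcal)\beta_e=\tau_e,\qquad\sum_er_er_e^\top\preceq\Id.
\end{equation}
Expanding $v_e=\beta_e+r_e$ gives $W=W_1-W_2-(W_3+W_3^\top)+(W_4+W_4^\top)$, where the following sums run over $e=(i,j)\in\Fcal$:
\[
W_1=\sum g_e\frac{\eb_i\eb_j^\top+\eb_j\eb_i^\top}{\sqrt{\Delta_i\Delta_j}},\quad W_2=\sum g_er_er_e^\top,\quad W_3=\sum g_e\frac{\eb_ir_e^\top}{\sqrt{\Delta_i}},\quad W_4=\sum g_e\frac{\eb_jr_e^\top}{\sqrt{\Delta_j}}.
\]
On the orthogonal complement of their right singular vectors with singular value above $\varepsilon\theta/6$, we have $x^\top Wx\le\varepsilon\theta\|x\|^2$. So $\nu(W,\varepsilon\theta)$ is at most the total number of such singular values.

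\emph{Reduction to Gaussians.} Let $g'$ be an independent copy of $g$. Each $g_e-g_e'$ is symmetric, takes values in $\{0,\pm2\}$, and is nonzero with probability $e^{-2I}/2$. Let $\gamma_e$ be independent standard Gaussians, and choose $x_0$ with $\Pb\{|\gamma_e|>x_0\}=e^{-2I}/2$. Then $x_0\ge1/2$. Since $\Pb\{|\gamma_e|>x\}\ge ce^{-x^2}$, also $x_0^2\ge2I-C$. By \eqref{eq:I}, $x_0^2\ge cI/\theta^2$.

Let $\zeta_e=\sign(\gamma_e)1\{|\gamma_e|>x_0\}$. Then $2\zeta$ has the law of $g-g'$, and $\E[\gamma_e\mid\zeta_e]=x_1\zeta_e$ for a constant $x_1\ge x_0$. Two applications of Jensen's inequality give $\E f(x_1g/2)\le\E f(\gamma)$ for every convex $f$.

Put $y=x_1\varepsilon\theta/12\ge c\,\varepsilon\sqrt I$. By hypothesis, we may assume that $y^2d$ exceeds a large constant. If $\varphi\ge0$ is convex and increasing on $[0,\infty)$, the sum of $\varphi$ over the singular values $\sigma_j$ is a convex function of a matrix. Therefore
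\begin{equation}\label{eq:gauss}
\E\,\#\{j:\sigma_j(W_l)>\varepsilon\theta/6\}\le\frac1{\varphi(y)}\,\E\sum_j\varphi(\sigma_j(\bar W_l)),
\end{equation}
where $\bar W_l$ is $W_l$ with $\gamma$ in place of $g$.

\emph{The term $W_1$.} Let $M$ be an $n\times n$ symmetric matrix with independent centered Gaussian entries whose variances are at most $\sigma_*^2$ and sum to at most $\sigma^2$ in each row. Then $\E\tr M^{2m}\le n(2\sigma+6\sigma_*\sqrt m)^{2m}$ for integers $m\ge2$ \citep[Proposition~2.1 and Lemma~2.2]{bvh}. For $\bar W_1$ we may take $\sigma^2=\sigma_*=1/d$. With $\varphi(x)=x^{2m}$ and $m=\lfloor(yd/(12e))^2\rfloor$, the right side of \eqref{eq:gauss} is at most $ne^{-2m}\le ne^{-cy^2d^2}$.

\emph{The term $W_2$.} By \eqref{eq:lieb} and \eqref{eq:r}, $\E\tr\cosh(u\bar W_2)\le ne^{u^2\tau/2}$. With $\varphi(x)=\cosh(xy/\tau)$, the right side of \eqref{eq:gauss} is at most $2ne^{-y^2/(2\tau)}$.

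\emph{The terms $W_3$ and $W_4$.} The rows $\xi_i$ of $\bar W_3$ are independent centered Gaussian vectors. By \eqref{eq:r}, their covariances satisfy $\tr\Sigma_i\le\tau$ and $\sum_i\Sigma_i\preceq\Id/d$. For $u=1/(4\tau)$,
\[
\E e^{u\xi_i\xi_i^\top}\preceq\Id+u\,\E\big[e^{u\|\xi_i\|^2}\xi_i\xi_i^\top\big]=\Id+\frac{u\,\Sigma_i(\Id-2u\Sigma_i)^{-1}}{\sqrt{\det(\Id-2u\Sigma_i)}}\preceq\Id+3u\Sigma_i.
\]
The logarithm is operator monotone, so \eqref{eq:lieb} gives $\E\tr e^{u\bar W_3^\top\bar W_3}\le ne^{3u/d}$. With $\varphi(x)=e^{ux^2}$ and $y^2d\ge6$, the right side of \eqref{eq:gauss} is at most $ne^{-y^2/(8\tau)}$. The same argument applies to $W_4$. Adding the four bounds proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $b=\ip{\tilde Y}{\Id-\one\one^\top/n}\le Q(\tilde Y)/\lambda$. The top eigenvalue of $\tilde Y$ is at least $\one^\top\tilde Y\one/n=n-b$. Let $x$ be any leading unit eigenvector of $\tilde Y$, signed so that $\one^\top x\ge0$. If $x$ has $m$ nonpositive entries, then $(\one^\top x)^2\le n-m$. Since $\tilde Y\succeq(n-b)xx^\top$, we get $b\ge(n-b)m/n$. If $b\le n/2$, then $\err(\hat y)\le m\le2b$. Otherwise $\err(\hat y)\le n/2<b$.
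\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
(a) Let $s$ be the sum of $m$ noise signs, and let $\E_0$ denote expectation under uniform signs. The true law has density $e^{-mI+ts}$ with respect to the uniform law. By symmetry, $\psi(m)=\frac12e^{-mI}\E_0e^{-t|s|}$. Jensen's inequality gives $\E_0e^{-t|s|}\ge e^{-t\sqrt m}$, and $t\le2I/\theta$ by \eqref{eq:I}. The largest atom of $s$ under the uniform law has order $m^{-1/2}$ and lies at $|s|\le1$. Hence
\begin{equation}\label{eq:atom}
\E_0e^{-x|s|}=\Theta(m^{-1/2})\quad\text{for every fixed }x>0.
\end{equation}

(b) Given $A$ and all other labels, the posterior of $y_i^*$ is proportional to $\exp(ty_i\sum_jA_{ij}y_j^*)$. Any guess of $y_i^*$ from these data is therefore wrong with probability at least $\psi(\Delta_i)$.

Let $b=\check y^\top y^*$, and let $u$ be independent and uniform on $[-\sqrt n,\sqrt n]$. Consider the guesses $\check y_i\sign(b-\check y_iy_i^*+u)$. The $i$th guess does not use $y_i^*$, so they make at least $\Bcal$ mistakes in expectation. If $|b|>\sqrt n+1$, they make exactly $\err(\check y)$ mistakes. Otherwise $\err(\check y)\ge(n-\sqrt n-1)/2$. In that case all $n$ signs coincide unless $|b+u|\le1$, which has probability at most $1/\sqrt n$. So the mean number of mistakes over $u$ is at most $(n+3\sqrt n+1)/2$. For $n\ge9$, the ratio of these two bounds is at most $1+9/\sqrt n$.
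\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
Let $\Pi$ project onto the vectors that are supported on the neighbors of $i$ and sum to zero. Put $\Sigma=\Pi K\Pi$. Then $\kappa_i-4=f_i^\top\Sigma f_i$ and $\|\Sigma\|\le1/\lambda$. A mean minimizes the sum of squared distances, so
\[
\tr\Sigma=\sum_{j\sim i}(\eb_j-\nb_i)^\top K(\eb_j-\nb_i)\le\sum_{j\sim i}(\eb_j-\eb_i)^\top K(\eb_j-\eb_i)\le\sum_{j\sim i}R_{ij}=O(1),
\]
where the last step uses \eqref{eq:param}.

Given $s_i$, the signs $(z_{ij})_{j\sim i}$ are a uniform permutation of a fixed vector. They are therefore negatively associated, so the expectation of a product of nonnegative functions of distinct coordinates, all monotone in the same direction, is at most the product of the expectations \citep{joag}. The coordinates of $f_i$ are conditionally centered and lie in an interval of length $2$. Split any vector $b$ into its positive and negative parts, and apply Cauchy--Schwarz and Hoeffding's lemma. This gives $\E[e^{\ip b{f_i}}\mid s_i]\le e^{\|b\|^2}$.

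Fix $x>0$, and take $b\sim N(0,2x\Sigma)$ independent of the noise. Once $\lambda\ge8x$,
\begin{equation}\label{eq:cond}
\E[e^{x(\kappa_i-4)}\mid s_i]=\E[e^{\ip b{f_i}}\mid s_i]\le\E e^{\|b\|^2}=\det(\Id-4x\Sigma)^{-1/2}\le e^{4x\tr\Sigma}=O(1).
\end{equation}
For $y\ge0$ and $s\le y$ we have $y-s\le(2/t)e^{t(y-s)/2}$ and $s\le2y-|s|$. Hence $(y-s)_+e^{ts}\le(2/t)e^{3ty/2}e^{-t|s|/2}$. The conditional law given $s_i$ is the same under $\E_0$ as under $\E$. Changing measure and using \eqref{eq:cond} and \eqref{eq:atom},
\[
\E(C_1\kappa_i-s_i)_+\le\frac2te^{-\Delta_iI}\,\E_0\big[e^{3tC_1\kappa_i/2}e^{-t|s_i|/2}\big]=O\big(e^{-\Delta_iI}/\sqrt{\Delta_i}\big)=O(\psi(\Delta_i)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cheeger}]
Take $\Fcal=\Ecal$ and $\varepsilon=1/8$ in Theorem~\ref{thm:main}. Since $\rho\le2/\lambda$, the hypothesis holds when $\theta^2\lambda$ is large, and then $2\mu\le\Lambda\le ne^{-\lambda I/4}$. The statement only weakens when $\lambda$ is replaced by a lower bound.
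\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Condition on $\hat y$ and $y^*$, and let $y\in\{\pm\hat y\}$ agree with $y^*$ on at least $k$ nodes. Then $w^\top y$ is a sum of $n$ independent signs with mean at least $(1-2q)(2k-n)$. Hoeffding's inequality bounds $\Pb\{w^\top y\le0\}$ as claimed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
We have $\lambda\ge\gamma^2d/4$. Part (a) is Corollary~\ref{cor:cheeger} with $n-k=\lfloor ne^{-\gamma^2dI/16}\rfloor$. Part (b) follows from Theorem~\ref{thm:exponent}, \eqref{eq:param} and Lemma~\ref{lem:oracle}. Part (c) follows from Theorem~\ref{thm:sharp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trans}]
The resistances $R_e=\|v_e\|^2$ are all equal and sum to $n-1$. Hence $R_e<2/d$, and \eqref{eq:tau} gives $\tau\le2/d^2$. Theorem~\ref{thm:exponent} and Lemma~\ref{lem:oracle} now apply. The hypercube has $\lambda=2$. If $d\to\infty$ and $dI\to\infty$, then $\theta^2d\ge dI/(1/2+I)\to\infty$ by \eqref{eq:I}.
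\end{proof}

\end{document}
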